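# Unstable Jordan forms and universal dynamics for the steadily forced sabra shell model in the 3D parameter regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback stabilization of the sabra shell model starts from the unstable part of the model near a steady state. We ask what this part can be when only the constant force is at our disposal. Fix any positive viscosity, any shell spacing, and any coefficients in the three-dimensional regime $-1<c/a<0$. We first show that every real matrix with spectrum in the closed right half plane is similar to the centre-unstable part of the linearization at some finitely supported steady state. We then show that every smooth vector field on a closed manifold occurs, up to an arbitrarily small $C^r$ error and a constant change of time scale, on a locally attracting invariant manifold of the nonlinear model. The force acts on finitely many shells, whose number depends on the vector field and on the error. It can be taken arbitrarily close to an explicit force at which a laminar state first loses linear stability. In particular, the model has hyperbolic strange attractors for open sets of constant forces. Since shells interact only with near neighbours, the main step is to prove the same universality for nearest-neighbour chains of scalar quadratic equations.

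## 1. Introduction

Shell models keep one complex amplitude for each band of wave numbers of a turbulent flow, and let each amplitude interact with a few neighbours. They are used because their computed solutions are chaotic and resemble turbulence; see [3] for a numerical study of the transition to chaos. The sabra model was introduced in [14]. Constantin, Levant and Titi [6] proved that it is globally well posed and has a finite dimensional attractor and inertial manifolds. In [7] they bounded the dimension of the attractor from below, using the instability of steady states with isolated excited shells. These results measure the size of the long time dynamics but do not say which dynamics occur. We know of no earlier proof of chaos for the viscous model with a constant force.

### 1.1. The shell model and its unstable part

The sabra model is
$$\frac{du_n}{dt}=i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big)-\nu k_n^2u_n+f_n,\qquad n\ge1, \tag{1.1}$$
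with $u_{-1}=u_0=0$, $k_n=k_0\lambda^n$ and real coefficients satisfying $a+b+c=0$. The range $-1<c/a<0$ models three-dimensional turbulence. It contains the usual choice $a=1$, $b=c=-1/2$.

Biswas and Dharmatti [4] study the stabilization of a steady state $u_e$ of (1.1), for an arbitrary force, by a finite dimensional feedback. They split off the leading eigenvalues of the linearized operator $\mathcal A$ and build the controller from eigenfunctions. In doing so they assert that the eigenvalues of $\mathcal A$ are distinct and semisimple, as those of the viscous term are. This suggests a question. *Does the narrow coupling of the shell model restrict the unstable part which a controller has to handle, either for the linearized system or for the nonlinear one?*

We show that in the three-dimensional regime it does not. The parameters $\nu,k_0,\lambda,a,b,c$ are fixed, and only a constant force on finitely many shells is chosen.

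* Every real Jordan form with spectrum in the closed right half plane is exactly the centre-unstable part of $-\mathcal A$ at some steady state (Theorem 3.4).
* Every smooth vector field on a closed manifold is realized on a locally exponentially attracting invariant manifold, up to a small $C^r$ error and a constant time change (Theorem 4.6). This happens arbitrarily near the first instability of a laminar state which excites every eighteenth shell up to a sufficiently high one.

The number of forced shells depends on the target. We make no claim for forces confined to a fixed set of shells, or for the two-dimensional parameter regime.

Realizing vector fields on centre manifolds is a method of Poláčik [15]. Vakulenko [20, 21] used it to obtain all structurally stable dynamics in convection problems, adjusting heat sources together with other parameters of the equations. Torres de Lizaur [19], building on Tao [18], approximately realized all flows in the Euler equation by choosing the underlying Riemannian manifold. The recent preprint [23] proves positive topological entropy for steadily forced Navier–Stokes equations.

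The universality proofs in [19, 20, 21] pass through large quadratic systems in which any variable may interact with any other. Such systems are not at hand in (1.1). For instance, if no shell of $u_e$ vanishes, a solution of $\mathcal A\xi=0$ is determined recursively by $\xi_1,\xi_2$, so the kernel has real dimension at most four. We obtain large kernels from separated groups of shells, but each group then communicates only with its two neighbours. The reduced equations are chains
$$y_j'=y_j^2+\mu_jy_j+h_j+\alpha_{j-1}y_{j-1}+\beta_jy_{j+1}. \tag{1.2}$$
If all $\alpha_j\beta_j$ are positive, every bounded solution of (1.2) converges, by Smillie's theorem [16]. Our main new ingredient is that these chains are universal once the signs are free (Theorem 4.5). The second ingredient is a construction in (1.1) which produces a dense set of couplings $(\alpha_j,\beta_j)$.

Section 2 fixes the setting and states the classical results that we use. Section 3 treats the linearized system. Section 4 realizes vector fields, first by scalar equations, then by chains, and finally by the shell model.

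## 2. Functional setting

Let $H=\ell^2(\mathbb C)$, with norm $|\cdot|$ and canonical basis $(\phi_n)$. Put $A\phi_n=k_n^2\phi_n$ and $V=D(A^{1/2})$, and let $V'$ be the dual of $V$. Then (1.1) reads
$$u'+\nu Au+B(u)=f. \tag{2.1}$$
The quadratic map $B:H\to V'$ is bounded, and for $f\in H$ the equation defines a continuous semiflow on $H$ [6, Proposition 1, Theorems 2 and 3].

The linearized operator at a steady state is $\mathcal A=\nu A+B'(u_e)$. It is only real linear, so we regard $H$ as a real space, and spectra refer to the complexification. We call an operator *stable* if its spectrum lies in the open left half plane. Every finitely supported $u_e$ is a steady state for the finitely supported force $\nu Au_e+B(u_e)$.

**Assumption 2.1.** Throughout, $\nu>0$, $k_0>0$, $\lambda>1$, $a+b+c=0$ and $-1<c/a<0$.

The substitution $u(t)=i\nu k_0a^{-1}z(\nu k_0^2t)$ lets us assume $\nu=k_0=a=1$. Then $b,c<0$ and $b+c=-1$. We keep the letter $a$ in formulas and still write $f$ for the force. The equation becomes
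$$z'=-Az+N(z)+f,\qquad N(z)_n=ak_{n+1}z_{n+2}z_{n+1}^*+bk_nz_{n+1}z_{n-1}^*+ck_{n-1}z_{n-1}z_{n-2}. \tag{2.2}$$
For real finitely supported sequences $l,x$ we have
$$l\cdot N(x)=\sum_nk_n\big(a\,l_{n-1}x_nx_{n+1}+b\,l_nx_{n-1}x_{n+1}+c\,l_{n+1}x_{n-1}x_n\big). \tag{2.3}$$
In particular $x\cdot N(x)=0$.

Put $L(Z)=-A+N'(Z)$, the normalized form of $-\mathcal A$. For real $Z$ it acts on real parts by a matrix $L^+(Z)$ and on imaginary parts by a matrix $L^-(Z)$. Their diagonal entries are $-k_n^2$. Each component $Z_j$ adds the following entries to $L^\pm$, in the positions (row, column) shown:
$$\begin{array}{llll}
(j-2,j-1):&\pm ak_{j-1}Z_j,\qquad&(j-1,j-2):&\pm bk_{j-1}Z_j,\\
(j-1,j+1):&ak_jZ_j,&(j+1,j-1):&ck_jZ_j,\\
(j+1,j+2):&bk_{j+1}Z_j,&(j+2,j+1):&ck_{j+1}Z_j.
\end{array} \tag{2.4}$$
Away from the first two shells there is a *shift symmetry*. Moving $Z$ up by $m$ shells and multiplying it by $\lambda^m$ moves the corresponding block of $L(Z)$ and multiplies it by $\lambda^{2m}$.

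A compact invariant set $\Sigma$ is *exponentially attracting* if there are $C,\gamma>0$ such that
$$\operatorname{dist}(\xi(t),\Sigma)\le Ce^{-\gamma t}\operatorname{dist}(\xi(0),\Sigma),\qquad t\ge0,$$
for all solutions starting in a neighbourhood of $\Sigma$. We use two standard theorems.

**Theorem 2.2** (Persistence; [8], [10, Theorem 4.1]). *Let $M$ be a closed smooth invariant submanifold of a smooth vector field $Y$ on $\mathbb R^d$, and let $k\ge1$. Suppose that the linearized flow is $O(e^{\gamma_0|t|})$ on $TM$ for $t\in\mathbb R$, and $O(e^{-\gamma t})$ on the quotient normal bundle for $t\ge0$, where $\gamma>k\gamma_0\ge 0$. Then every vector field sufficiently $C^k$ close to $Y$ near $M$ has an exponentially attracting invariant manifold. It is the image of an embedding of $M$ which tends to the inclusion in $C^k$ as the perturbation tends to zero.*

In the next theorem the phase space is $\mathbb R^n\oplus\mathcal E_s$, with points $\xi=(y,w)$, and $L=0\oplus L_s$ with $L_s$ stable. Either this space is finite dimensional, or it is $H$ and $L=L(Z)$ with $Z$ finitely supported. In the second case nonlinear terms take values in $V'$.

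**Theorem 2.3** (Global centre manifold; [9, Chapter 6], [5]). *Let $k\ge1$ and $\eta>0$. If $\mathcal F$ is small enough in $C_b^{k+1}$, then $\xi'=L\xi+\mathcal F(\xi)$ has an invariant graph $w=\psi(y)$ with $\|\psi\|_{C_b^k}<\eta$. Moreover, there are $C,\gamma>0$ such that for each solution $\xi$ some solution $\tilde\xi$ on the graph satisfies*
$$|\xi(t)-\tilde\xi(t)|\le Ce^{-\gamma t}|w(0)-\psi(y(0))|,\qquad t\ge0.$$

By a *Jacobi matrix* we mean a real tridiagonal $n\times n$ matrix $T$ with diagonal $\mu_1,\dots,\mu_n$, superdiagonal entries $1$, and nonzero subdiagonal entries $\alpha_1,\dots,\alpha_{n-1}$ of arbitrary signs. Let $P_k$ and $Q_k$ be the characteristic polynomials of its blocks on $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$. Thus $P_0=Q_n=1$ and, with $P_{-1}=Q_{n+1}=0$,
$$P_k=(s-\mu_k)P_{k-1}-\alpha_{k-1}P_{k-2},\qquad Q_{k-1}=(s-\mu_k)Q_k-\alpha_kQ_{k+1}. \tag{2.5}$$
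Induction on $k$ gives
$$\alpha_1\cdots\alpha_{k-1}Q_k\equiv Q_1P_{k-1}\pmod{Q_0},\qquad 1\le k\le n. \tag{2.6}$$

**Lemma 2.4.** *Let $Q_0,Q_1$ be real monic polynomials of degrees $n,n-1$. Write $Q_1/Q_0=\sum_{i\ge0}m_is^{-i-1}$ and $\Delta_k=\det(m_{i+j})_{0\le i,j<k}$.*

1. *The pair comes from a Jacobi matrix if and only if $\Delta_1,\dots,\Delta_n\ne0$. The leading $K\times K$ block of that matrix is a rational function of $m_1,\dots,m_{2K-1}$, independent of $n$ and regular where $\Delta_1\cdots\Delta_K\ne0$.*
2. *For fixed $Q_0$, the numbers $m_1,\dots,m_{n-1}$ are free coordinates for $Q_1$, and the condition in part 1 holds on an open dense set.*

*Proof.* Part 1 is the classical theorem on $J$-fractions [22]. For part 2, allow any numerator of degree less than $n$. Such numerators correspond linearly and bijectively to $(m_0,\dots,m_{n-1})$, and $\Delta_k$ is a homogeneous polynomial in these variables. It equals $\pm1$ when $m_0=\dots=m_{k-2}=0$ and $m_{k-1}=1$. Hence it does not vanish identically on $\{m_0=1\}$. ∎

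## 3. Spectrum of the linearized system

In Lemmas 3.1 and 3.2 we number shells relative to a central shell $0$, keep $k_n=\lambda^n$, and consider only finite blocks of $L^\pm$. The shift symmetry then places these blocks where we need them.

### 3.1. A single excited shell

For $Z=U\phi_0$, the only nondiagonal block of $L^+$ is on $\Gamma=\{-2,-1,1,2\}$:
$$L_\Gamma(U)=\begin{pmatrix}-\lambda^{-4}&aU/\lambda&0&0\\ bU/\lambda&-\lambda^{-2}&aU&0\\ 0&cU&-\lambda^2&b\lambda U\\ 0&0&c\lambda U&-\lambda^4\end{pmatrix}.$$
The block of $L^-$ is obtained by changing the sign of coordinate $-2$. This instability was studied in [7], where a real eigenvalue is observed to cross first. We need that fact under all of Assumption 2.1.

**Lemma 3.1.** *There is $U_*>0$ such that $L_\Gamma(U)$ is stable for $0\le U<U_*$. At $U_*$ a simple eigenvalue crosses $0$ with positive speed, and the other three have negative real parts. The right and left null vectors $v,l$, normalized by $l\cdot v=1$, have no zero component on $\Gamma$ and satisfy*
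$$a\,l_{-2}v_{-1}=b\,l_{-1}v_{-2},\qquad b\,l_1v_2=c\,l_2v_1,\qquad l_1v_1>0,\qquad l\cdot Av>0. \tag{3.1}$$

*Proof.* Put $s=U^2$ and
$$(d_1,d_2,d_3,d_4)=(\lambda^{-4},\lambda^{-2},\lambda^2,\lambda^4),\qquad p_1=|b|\lambda^{-2}s,\quad p_2=|c|s,\quad p_3=bc\lambda^2s.$$
With $\Delta(\sigma)=(\sigma+d_1)(\sigma+d_2)+p_1$, the characteristic polynomial is
$$\chi(\sigma)=\Delta(\sigma)\big[(\sigma+d_3)(\sigma+d_4)-p_3\big]+p_2(\sigma+d_1)(\sigma+d_4).$$
In $\operatorname{Re}\sigma\ge0$ it has the same zeros, with multiplicity, as
$$\sigma+d_3-\frac{p_3}{\sigma+d_4}+\frac{p_2}{\zeta(\sigma)},\qquad \zeta(\sigma)=\sigma+d_2+\frac{p_1}{\sigma+d_1}. \tag{3.2}$$
Now $\chi(0)$ is quadratic in $s$, with positive constant term and negative leading term. It has one positive root $s_*=U_*^2$, and $\partial_s\chi(0)<0$ there. For $0<s\le s_*$, the inequality $\chi(0)\ge0$ gives
$$\frac{p_3}{d_4}<d_3+\frac{d_1p_2}{p_1}=d_3-d_2+\frac{p_2}{p_3}, \tag{3.3}$$
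where we used $|b|+|c|=1$.

Suppose that for such an $s$ either $i\omega\ne0$ is a zero of (3.2), or $\omega=0$ is a multiple zero. Set
$$t=\frac{p_3}{d_4^2+\omega^2},\quad t_1=\frac{p_1}{d_1^2+\omega^2},\quad t_2=\frac{p_2}{|\zeta(i\omega)|^2},\quad R=d_2+t_1d_1,\quad x=\frac{\omega^2}{d_4^2}.$$
Then $\zeta(i\omega)=R+i\omega(1-t_1)$. The real part of (3.2), together with its imaginary part (or its derivative if $\omega=0$), gives
$$td_4=d_3+t_2R,\qquad 1+t=t_2(1-t_1).$$
Hence $t>\lambda^{-2}$, $0<t_1<1$, $t_2>1$ and $R<td_4$. It follows that
$$\frac{p_2}{p_3}=\frac{t_2\big(R^2+\omega^2(1-t_1)^2\big)}{t(d_4^2+\omega^2)}\le t_2R+\frac{(1+\lambda^2)x}{1+x},\qquad \frac{p_3}{d_4}=td_4(1+x)\ge d_3+t_2R+\lambda^2x.$$
Inserting these bounds in (3.3), we get
$$\lambda^{-2}<\frac{x(1-\lambda^2x)}{1+x}\le\frac1{4\lambda^2},$$
which is false.

Since $L_\Gamma(0)$ is stable, continuity now gives the location of the eigenvalues. At $s_*$ we have $\chi'(0)>0$ and $\partial_s\chi(0)<0$, so the crossing speed is positive. This speed equals $l\cdot N'(\phi_0)v=l\cdot Av/U_*$.

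A null vector of a tridiagonal matrix with nonzero off-diagonal entries has nonzero end components. The first and last rows and columns then show that the middle components of $v,l$ are nonzero, and they give the two identities in (3.1). Finally, $l_1v_1$ is the residue at $0$ of the diagonal entry of $(\sigma-L_\Gamma)^{-1}$ for shell $1$. It equals $\Delta(0)d_4/\chi'(0)>0$. ∎

Explicitly, $U_*^2$ is the positive root of $(\lambda^{-6}+|b|\lambda^{-2}s)(\lambda^6-bc\lambda^2s)+|c|s=0$. For $\lambda=2$ and $b=c=-1/2$ one finds $U_*\approx8.25$.

### 3.2. Cells and their coupling

The state $U_*\phi_0$ has two neutral directions, one real and one imaginary, and no quadratic term along them. We perturb it to obtain a single neutral direction with a quadratic term and an adjustable coupling to the right.

A *cell* is a real $Z$ supported in $\{-4,\dots,8\}$ with the following properties on the window $\{-6,\dots,10\}$.

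* $L^-(Z)$ is stable, and $L^+(Z)$ is stable apart from a simple eigenvalue $0$.
* The null vectors of $L^+(Z)$ can be normalized so that $l\cdot v=l\cdot N(v)=1$.
* The components $v_{-6},l_{-6},v_{10},l_{10}$ are nonzero.

The *ratio* of the cell is $l_{10}/v_{10}$ in this normalization.

**Lemma 3.2.** *The ratios of the cells in any neighbourhood of $U_*\phi_0$ are dense in $\mathbb R$.*

*Proof.* **Step 1: separating the neutral directions.** Take
$$Z=U\phi_0+\rho_0\phi_{-4}+\rho_1\phi_1+\rho_2\phi_2.$$
Let $\sigma^\pm(U,\rho)$ be the simple eigenvalue of $L^\pm(Z)$ near $0$. By (2.4), no entry proportional to $\rho$ joins two shells of $\Gamma$. So $\sigma^\pm$ has no term linear in $\rho$. The implicit function theorem gives $U=U_*+O(|\rho|^2)$ with $\sigma^+=0$.

Let $v,l$ be as in Lemma 3.1. Up to $O(|\rho|^2)$, the null vectors $\tilde v,\tilde l$ of $L^+(Z)$ equal $v,l$ on $\Gamma$, and their only other components are
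$$\begin{aligned}
\tilde v_{-3}&=b\lambda^3\rho_0v_{-2},&\tilde l_{-3}&=c\lambda^3\rho_0l_{-2},\\
\tilde v_0&=(b\rho_1v_{-1}+a\lambda\rho_2v_1)+a\lambda\rho_1v_2,\qquad&\tilde l_0&=(a\rho_1l_{-1}+b\lambda\rho_2l_1)+c\lambda\rho_1l_2,\\
\tilde v_3&=c\lambda^{-4}(\rho_1v_2+\rho_2v_1),&\tilde l_3&=\lambda^{-4}(b\rho_1l_2+a\rho_2l_1).
\end{aligned} \tag{3.4}$$
The second order contribution of $\rho$ to $\sigma^+$ is $\sum_{j=-3,0,3}k_j^2\tilde l_j\tilde v_j$. For $L^-$ the terms $j=\pm3$ are the same, while the two brackets in the middle line of (3.4) change sign. Using (3.1), we obtain
$$\sigma^+-\sigma^-=C\rho_1^2+4ab\lambda^2l_1v_2\,\rho_1\rho_2+O(|\rho|^3) \tag{3.5}$$
for some constant $C$. The quadratic form in (3.5) is positive on a nonempty open cone.

**Step 2: the quadratic term.** Let $\kappa=\tilde l\cdot N(\tilde v)$, with $\tilde l\cdot\tilde v=1$. At $\rho=0$ it vanishes, because $\Gamma$ contains no three consecutive shells. We have $N'(\phi_0)v=Av/U_*$. Differentiating $x\cdot N(x)=0$ at $v$ in the direction $\phi_0$ gives $N(v)_0=-v\cdot Av/U_*$. Therefore (2.3), (3.1) and (3.4) yield, at $\rho=0$,
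$$\begin{aligned}
\partial_{\rho_0}\kappa&=\lambda(b^2+2ac)\,l_{-2}v_{-2}v_{-1},\\
\partial_{\rho_2}\kappa&=\lambda^{-2}(b^2+2ac)\,l_1v_1v_2+\frac{\lambda}{U_*}\big(a\,v_1\,(l\cdot Av)-b\,l_1\,(v\cdot Av)\big).
\end{aligned}$$
If $b^2+2ac\ne0$, the first derivative is nonzero. Otherwise the second is nonzero, since its last bracket multiplied by $v_1$ is positive by (3.1).

Choose a direction in the cone of Step 1 along which $\rho_0$, $\rho_2$ and the linear parts of $\kappa,\tilde v_3,\tilde l_3$ are all nonzero. Fix a small $\rho$ in this direction. Then $\sigma^-<0$ and $\kappa\ne0$. Replacing $(\tilde v,\tilde l)$ by $(\tilde v/\kappa,\kappa\tilde l)$ gives the required normalization.

Row and column $4$ show that $\tilde v_4\tilde l_4\ne0$. If $\tilde v_{-6}=0$, then rows $-6,-5,-3$ give successively $\tilde v_{-5}=\tilde v_{-3}=\tilde v_{-2}=0$, a contradiction. Likewise $\tilde l_{-6}\ne0$.

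**Step 3: the ratio.** Fix $\tau$ with $\tau(b+a\lambda\tau)(c+b\lambda\tau)\ne0$. Add $\eta(\phi_5+\tau\phi_8)$ to $Z$, and readjust $U$ so that $\sigma^+=0$. All the properties above persist for small $\eta\ne0$. Write $v,l$ now for the new normalized null vectors.

By (2.4), the newly coupled shells form a path $4,6,7,9,10$, attached to the others only at $4$. Solve the rows and columns $10,9,7,6$ in that order. For consecutive shells $i<j$ of the path this gives
$$v_j=L^+_{ji}v_i/D_j,\qquad l_j=L^+_{ij}l_i/D_j,$$
with the same number $D_j=k_j^2+O(\eta^2)$ in both formulas. So $v_{10}l_{10}\ne0$, we have a cell, and
$$\frac{l_{10}}{v_{10}}\longrightarrow\frac{\tilde l_4}{\tilde v_4}\cdot\frac{a^2b}{c^3}\cdot\frac{b+a\lambda\tau}{c+b\lambda\tau}\qquad\text{as }\eta\to0.$$
Since $b^2>0>ac$, the limit is a nonconstant Möbius function of $\tau$. Its values are dense in $\mathbb R$. ∎

We now place cells in a row. Put $Z^{(n)}=U_*\sum_{j=1}^nk_{18j}\phi_{18j}$. In all chains we use the convention $y_0=y_{n+1}=0$.

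**Proposition 3.3.** *Let $n\ge1$ and let $\Theta\subset\mathbb R^{n-1}$ be nonempty and open. Every neighbourhood of $Z^{(n)}$ contains a real $Z$ for which the following hold with some $\theta\in\Theta$.*

1. *$L(Z)$ is stable apart from a semisimple eigenvalue $0$ of multiplicity $n$. Its right and left kernels have real dual bases $(v^j)$ and $(l^j)$.*
2. *For every $\alpha\in\mathbb R^{n-1}$ there are a real sequence $E$ and $\mu\in\mathbb R^n$, both linear in $\alpha$, such that for $\xi=\sum_jy_jv^j$*
$$l^j\cdot\big(N'(E)\xi+N(\xi)\big)=y_j^2+\mu_jy_j+\alpha_{j-1}y_{j-1}+\theta_j\alpha_jy_{j+1}. \tag{3.6}$$

*The sequences $Z,E,v^j,l^j$ are supported in $\{12,\dots,18n+10\}$.*

*Proof.* Let $Z$ be a sum of $n$ shifted cells, the $j$-th centred at shell $18j$. Their windows $\{18j-6,\dots,18j+10\}$ are disjoint, so part 1 follows from (2.4). Normalize $l^j\cdot v^j=l^j\cdot N(v^j)=1$. The shift multiplies each ratio by a fixed positive number, so Lemma 3.2 still applies.

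Consecutive windows are separated by the single shell $i_j=18j+11$. Three consecutive shells that meet two windows must contain this shell. By (2.3), therefore, $l^j\cdot N(\xi)=y_j^2$.

Take $E=\sum_{j<n}\eta_j\phi_{i_j}$. The first and third lines of (2.4) contribute only to the terms $\mu_jy_j$. With $i=i_j$, the second line gives the coefficient $\alpha_j$ of $y_j$ in equation $j+1$, and the coefficient $\beta_j$ of $y_{j+1}$ in equation $j$:
$$\alpha_j=ck_i\eta_j\,l^{j+1}_{i+1}v^j_{i-1},\qquad \beta_j=ak_i\eta_j\,l^j_{i-1}v^{j+1}_{i+1}.$$
Thus $\alpha_j$ is arbitrary, and $\beta_j=\theta_j\alpha_j$ with
$$\theta_j=\frac ac\cdot\frac{l^j_{i-1}}{v^j_{i-1}}\cdot\frac{v^{j+1}_{i+1}}{l^{j+1}_{i+1}}.$$
Take a product of open intervals inside $\Theta$, and choose the cells in the order $j=n,n-1,\dots,1$. By Lemma 3.2, each $\theta_j$ can be put in its interval. ∎

### 3.3. Assignment of the Jordan form

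**Theorem 3.4.** *Under Assumption 2.1, let $J$ be a real square matrix whose eigenvalues have nonnegative real parts. There are a finitely supported force, a finitely supported steady state $u_e$ of (2.1), and an $\mathcal A$-invariant splitting $H=H_{cu}\oplus H_s$ such that $-\mathcal A|_{H_{cu}}$ is similar to $J$ and $-\mathcal A|_{H_s}$ is stable.*

*Proof.* Divide $J$ by $\nu k_0^2$ and work with (2.2). Suppose first that $J$ is the companion matrix of a polynomial $p$ of degree $n$.

By Lemma 2.4 there are Jacobi matrices $T(\tilde p)$ with characteristic polynomial $\tilde p$, continuous for $\tilde p$ in a small closed ball of monic polynomials around $p$. Apply Proposition 3.3 so that $\theta_j$ has the sign of $T_{j+1,j}$. Choose $\alpha_j>0$ and $y_j$ by
$$\theta_j\alpha_j^2=T_{j+1,j}(\tilde p),\qquad 2y_j+\mu_j=T_{jj}(\tilde p).$$
The Jacobian $\widehat T(\tilde p)$ of (3.6) at $y$ is then diagonally similar to $T(\tilde p)$. In particular it has a cyclic vector.

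With $\xi=\sum_j y_jv^j$, consider
$$L\big(Z+\delta(E+\xi)\big)=L(Z)+\delta N'(E+\xi).$$
Only a finite block is perturbed, so perturbation theory for a semisimple eigenvalue applies [12, Chapter II]. For small $\delta>0$, this operator is stable apart from an $n$-dimensional spectral subspace. On that subspace it has a real matrix $\delta\big(\widehat T(\tilde p)+O(\delta)\big)$, where the remainder is uniform and continuous in $\tilde p$.

The characteristic polynomial of $\widehat T(\tilde p)+O(\delta)$ is $\tilde p+O(\delta)$. By Brouwer's theorem it equals $p$ for some $\tilde p$, for every small $\delta$. Having a cyclic vector is an open condition, so the restricted operator is then similar to $\delta J$. Take $\delta=\lambda^{-2m}$ with $m$ large, and shift the state by $m$ shells. This turns $\delta J$ into $J$.

A general $J$ is similar to a direct sum of real companion matrices. Realize each summand as above, with shifts so far apart that the nondiagonal blocks are disjoint, and add the states. ∎

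**Remark 3.1.** The distinctness and semisimplicity asserted in [4, Section 3] therefore fail in general. Finite dimensional stabilization does not need them; see [2, 1]. However, no fixed number of real scalar controls stabilizes the linearization at every steady state. Indeed, if $J$ is the $d\times d$ identity, any $d-1$ control directions are annihilated by a nonzero functional $\ell$ with $\ell\circ\mathcal A=-\ell$. Then $\ell(u(t))=e^t\ell(u(0))$ for every control.

## 4. Realization of vector fields

Fix a closed smooth manifold $M$ of positive dimension, an integer $r\ge1$, and a nonempty open set $\mathcal O$ of $C^r$ vector fields on $M$. An equation *realizes* $\mathcal O$ if there are $\tilde X\in\mathcal O$, $\delta>0$ and a $C^{r+1}$ embedding $\Phi$ of $M$ in the phase space such that:

* $\Phi$ maps solutions of $x'=\delta\tilde X(x)$ to solutions of the equation;
* $\Phi(M)$ is exponentially attracting.

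A smooth vector field $Y$ on $\mathbb R^n$ is *good* if there are a closed ball $\mathcal B$ and $k\ge r+1$ such that every $C^k$ vector field sufficiently close to $Y$ in $C^k(\mathcal B)$ realizes $\mathcal O$ in the interior of $\mathcal B$. Good vector fields form an open set in $C^\infty_{\rm loc}$. Goodness is preserved by diffeomorphisms of $\mathbb R^n$ and by multiplication by positive constants.

**Lemma 4.1.** *In the setting of Theorem 2.3, consider*
$$y'=\delta_iG_i(y,w),\qquad w'=L_sw+F_i(y,w), \tag{4.1}$$
*where $\delta_i>0$ tends to $0$ and $G_i,F_i$ are continuous polynomial maps. Suppose that $G_i\to G$ and $F_i\to0$ with all derivatives, uniformly on bounded sets, and that $G(\cdot,0)$ is good. Then (4.1) realizes $\mathcal O$ for large $i$. In finite dimensions it is good for large $i$.*

*Proof.* Let $\mathcal B,k$ belong to $G(\cdot,0)$. Multiply $(\delta_iG_i,F_i)$ by a fixed smooth cut-off, equal to $1$ near $\mathcal B\times\{0\}$ and supported in a ball $\mathcal B'$. The result tends to $0$ in $C_b^{k+1}$. Theorem 2.3 gives invariant graphs with $\psi_i\to0$ in $C_b^k$.

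On $\mathcal B$ the reduced field divided by $\delta_i$ is $G_i(y,\psi_i(y))$, which tends to $G(y,0)$ in $C^k$. So it realizes $\mathcal O$ for large $i$. Let $\Sigma$ be the lift of its invariant manifold to the graph.

A solution starting at a small distance $d$ from $\Sigma$ is tracked, with error $Cde^{-\gamma t}$, by a solution on the graph. The latter starts within $O(d)$ of $\Sigma$ and approaches it exponentially. Hence $\Sigma$ is exponentially attracting, and nearby solutions stay where the cut-off equals $1$.

We used only convergence in $C^{k+1}(\mathcal B')$. So the argument also applies after adding to the $i$-th system any perturbation of $C^{k+1}(\mathcal B')$ norm less than $\delta_i/i$. This proves the last assertion. ∎

### 4.1. Realization by scalar equations

We identify a scalar equation of order $n$ with its vector field in the variables $(y,y',\dots,y^{(n-1)})$, and write $D=d/dt$. The first step below is the derivative embedding of Takens [17]. The second adapts the weighted Gramian feedback of Komornik [13] to a normal bundle.

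**Proposition 4.2.** *There are $d$ and a polynomial $F(y,\dots,y^{(d-1)})$ with the following property. For every $n\ge d$ there are a real monic polynomial $p$ of degree $n$ and $C>0$ such that $p(D)y=CF$ is good.*

*Proof.* **Step 1: embedding.** Choose a smooth $X\in\mathcal O$ with finitely many zeros, at each of which its linearization has distinct eigenvalues. Let $d=2\dim M+1$. Embed $M$ in a Euclidean space, and let $\mathcal H$ consist of the restrictions of polynomials of degree at most $2d+1$. Their $d$-jets at any two distinct points can be prescribed independently. For $h\in\mathcal H$ put
$$\Phi_h=(h,Xh,\dots,X^{d-1}h).$$

Suppose $X(x)\ne0$. In flow box coordinates one sees that the linear maps
$$h\mapsto\Phi_h(x)-\Phi_h(x')\quad(x'\ne x),\qquad h\mapsto d\Phi_h(x)v\quad(v\ne0)$$
are onto $\mathbb R^d$. The parameters $(x,x')$ and $(x,v)$ range over manifolds of dimension $2\dim M<d$. The corresponding zero sets in (parameters)$\times\mathcal H$ thus have dimension less than $\dim\mathcal H$. For almost every $h$, none of these quantities vanishes.

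Almost every $h$ also separates the zeros of $X$, and has $dh$ cyclic for the transposed linearization at each zero. This makes $d\Phi_h$ injective at the zeros. So some $\Phi_h$ is an embedding, and we identify $M$ with its image. Extend $X^dh$ to a smooth function $F_0$ on $\mathbb R^d$. The equation $y^{(d)}=F_0$ leaves $M$ invariant and induces $X$ on it.

**Step 2: normal contraction.** Let $\Psi_t(x)$ be the linearized flow on the quotient normal bundle, along the orbit $x(t)$ starting at $x$. Let $e(x)$ be the class of the last basis vector of $\mathbb R^d$. For $\gamma>0$ set
$$\beta(t)=\Psi_t(x)^{-1}e(x(t)),\qquad \chi(\tau)=(1-\tau)e^{-2\gamma\tau},\qquad \mathcal G(x)=\int_0^1\chi(\tau)\beta(\tau)\beta(\tau)^T\,d\tau.$$
This tensor is smooth in $x$. It is also positive definite. Indeed, a covector annihilating every $\beta(\tau)$ gives a solution $(\pi_1,\dots,\pi_d)$ of the adjoint linearized equation with $\pi_d\equiv0$ on $[0,1]$. That equation then gives $\pi_i'=-\pi_{i-1}$ for $2\le i\le d$, so $\pi=0$.

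Using a tubular neighbourhood, add to $F_0$ a smooth function which vanishes on $M$ and has differential $-e^T\mathcal G^{-1}$ along $M$. The flow on $M$ is unchanged. Trivialize the normal bundle along an orbit by $\Psi_t(x)$. The new normal equation is
$$\zeta'=-\beta\beta^T\mathcal G^{-1}\zeta,\qquad \mathcal G(t)=\int_0^1\chi(\tau)\beta(t+\tau)\beta(t+\tau)^T\,d\tau.$$
Since $\chi'\le-2\gamma\chi$, integration by parts gives $\mathcal G'\ge-\beta\beta^T+2\gamma\mathcal G$. Hence
$$(\zeta^T\mathcal G^{-1}\zeta)'\le-|\beta^T\mathcal G^{-1}\zeta|^2-2\gamma\,\zeta^T\mathcal G^{-1}\zeta.$$
Now $\mathcal G(x)^{-1}$ is a continuous metric on the normal bundle of the compact manifold $M$. So normal vectors decay at rate $\gamma$.

The tangential rates do not depend on $\gamma$. For large $\gamma$, Theorem 2.2 with $k=r+1$ shows that the equation is good. By openness we may replace its right hand side by a polynomial $F$.

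**Step 3: raising the order.** Suppose that $p(D)y=CF$ is good and has order $n\ge d$. Consider $(1+\delta D)p(D)y=CF$. Replace the coordinate $y^{(n)}$ by $w=p(D)y-CF$. The equation becomes
$$p(D)y=CF+w,\qquad \delta w'=-w-\delta C\,DF.$$
Here $DF$ is a fixed polynomial in $y,\dots,y^{(n-1)},w$. In the time $t/\delta$, Lemma 4.1 shows that this equation of order $n+1$ is good for small $\delta$. Induction finishes the proof. ∎

### 4.2. Realization by chains

A *chain of degree $q$* is a finite system
$$y_j'=\alpha_{j-1}y_{j-1}+\beta_jy_{j+1}+g_j(y_j),\qquad 1\le j\le n, \tag{4.2}$$
with real constants $\alpha_j,\beta_j$ and real polynomials $g_j$ of degree at most $q$.

Each nonlinearity in a chain sees a single variable, whereas $F$ couples many derivatives of $y$. In a long, nearly linear chain, however, the variables $y_k$ are approximately the combinations $P_{k-1}(D)y_1$ of derivatives of $y_1$. We show that there are enough of these to produce $F$.

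The monomial $y^{(i_1)}\cdots y^{(i_j)}$ has *degree* $j$ and *weight* $i_1+\dots+i_j$. Fix $q$ and $W$. Let $\mathcal P$ be the space of real differential polynomials of degree at most $q$, modulo monomials of weight greater than $W$. It is finite dimensional, and $D^{W+1}=0$ on it. For a Jacobi matrix $T$ of size $n$, define the linear map
$$\Lambda_T(g_1,\dots,g_n)=\sum_{k=1}^nQ_k(D)\,g_k\big(P_{k-1}(D)y\big)\in\mathcal P,\qquad \deg g_k\le q.$$

**Lemma 4.3.** *For every sufficiently large $n$ there is a nilpotent Jacobi matrix $T$ of size $n$ such that $\Lambda_T$ is onto.*

*Proof.* We first show that $\mathcal P$ is spanned by the expressions
$$R(D)\big[(R(D)y)^j\big],\qquad R\in\mathbb R[s],\quad 0\le j\le q. \tag{4.3}$$
The case of degree $0$ is clear. For $j\ge1$, identify $y^{(i_1)}\cdots y^{(i_j)}$ with the symmetrization of $s_1^{i_1}\cdots s_j^{i_j}$. Then (4.3) corresponds to
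$$R(s_0)R(s_1)\cdots R(s_j),\qquad s_0=s_1+\dots+s_j.$$
When $s_0,\dots,s_j$ are independent, these products span all symmetric polynomials in $j+1$ variables, by polarization. Their restrictions to $s_0=s_1+\dots+s_j$ thus span an algebra. It contains $\sum_{i=0}^js_i=2s_0$, and hence every power sum
$$\sum_{i=1}^js_i^m=\sum_{i=0}^js_i^m-s_0^m.$$
So it contains all symmetric polynomials in $s_1,\dots,s_j$, as claimed.

Choose finitely many polynomials $R_1,\dots,R_I$ for which (4.3) already spans $\mathcal P$. After a small perturbation, $R_i(0)\ne0$. Only their classes modulo $s^{W+1}$ matter. Put $R_0=1$ and $K=I(W+1)+1$.

Each $R_i/R_{i-1}$ is congruent modulo $s^{W+1}$ to a monic polynomial of degree $W+1$. List the complex roots of these polynomials, in order, as $\mu_1,\dots,\mu_{K-1}$, and take all $\alpha_k=0$ in (2.5). Then $P_{i(W+1)}\equiv R_i$. For these complex parameters, the expressions (4.3) with $R=P_0,\dots,P_{K-1}$ span $\mathcal P\otimes\mathbb C$.

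Thus a maximal minor of this family is a nonzero polynomial in $(\mu,\alpha)$. It is nonzero at some real point with all $\alpha_k\ne0$. The spanning property therefore holds on a nonempty open set of $K\times K$ Jacobi matrices.

Let $n\ge2K$. By Lemma 2.4 with $Q_0=s^n$, we can choose $m_1,\dots,m_{n-1}$ so that the resulting Jacobi matrix $T$ has its leading block in this open set. By (2.6), on $\mathcal P$ the operator $Q_k(D)$ is a nonzero multiple of $Q_1(D)P_{k-1}(D)$. Taking $k=n$ in (2.6) shows that $Q_1(0)\ne0$, so $Q_1(D)$ is invertible on $\mathcal P$. Hence $\Lambda_T$ is onto. ∎

The next proof uses the usual weighted rescaling near a nilpotent singularity; compare [11].

**Proposition 4.4.** *There is a good chain of some degree.*

*Proof.* Let $q\ge2$ and $W$ bound the degrees and weights of the monomials of $F$ in Proposition 4.2. Choose $n>\max(d,2W)$ and $T$ as in Lemma 4.3. Take a good equation $p(D)y=F$ of order $n$, absorbing the constant $C$ into $F$.

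Keep the polynomial $Q_1$ of $T$, and replace $Q_0=s^n$ by $p_\delta(s)=\delta^np(s/\delta)$. Lemma 2.4 gives Jacobi matrices $T_\delta$ with $T_\delta\to T$ as $\delta\to0$. The polynomial
$$F_\delta=\delta^nF(y,\delta^{-1}y',\delta^{-2}y'',\dots)$$
has coefficients $O(\delta^{n-W})$. The maps $\Lambda_{T_\delta}$ have uniformly bounded right inverses. So there are polynomials $g_k$ with coefficients $O(\delta^{n-W})$ such that $\Lambda_{T_\delta}(g)=F_\delta$ in $\mathcal P$.

With the entries and polynomials of $T_\delta$, consider the chain
$$y_k'=\alpha_{k-1}y_{k-1}+\mu_ky_k+y_{k+1}+g_k(y_k). \tag{4.4}$$
Put $y_1=y$, and use (4.4) to define $y_2,\dots,y_{n+1}$ successively as differential polynomials in $y$. Their degrees are bounded independently of $\delta$, and coefficientwise
$$y_k=P_{k-1}(D)y+O(\delta^{n-W}). \tag{4.5}$$
Moreover, $y_k$ equals $y^{(k-1)}$ plus a polynomial in lower derivatives. Thus $(y,\dots,y^{(n-1)})\mapsto(y_1,\dots,y_n)$ is a diffeomorphism of $\mathbb R^n$. It identifies the chain with the scalar equation $y_{n+1}=0$.

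Apply $Q_k(D)$ to (4.4) and sum over $k$. By (2.5), this scalar equation is
$$p_\delta(D)y=\sum_kQ_k(D)g_k(y_k)=F_\delta+S_1+S_2.$$
Here $S_1$ consists of monomials of weight greater than $W$ with coefficients $O(\delta^{n-W})$. The term $S_2$ comes from the error in (4.5) and has coefficients $O(\delta^{2n-2W})$. Both have bounded degree and involve only $y,\dots,y^{(n-1)}$.

Now put $y(t)=Y(\delta t)$ and divide by $\delta^n$. We obtain, coefficientwise,
$$p(D)Y=F+O(\delta)+O(\delta^{n-2W}).$$
Since $n>2W$, this equation is good for small $\delta$. Hence so is (4.4). ∎

**Theorem 4.5.** *For every $M$, $r$ and $\mathcal O$ as above, there is a good chain of the form (1.2).*

*Proof.* We show that a good chain of degree $q+1\ge3$ yields a good chain of degree $q$. In (4.2), write $g_j(x)=g_j^0(x)+\kappa_jx^{q+1}$ with $\deg g_j^0\le q$. By openness we may assume $\kappa_j\ne0$.

Let $C_i>0$ be the Catalan numbers, and put $\mathcal C(x)=\sum_{i=0}^qC_i\varepsilon^ix^{i+1}$. Their recursion gives
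$$-\mathcal C+\varepsilon\mathcal C^2+x=O(\varepsilon^{q+1}).$$
Set $K_j=\kappa_j/(C_q\varepsilon^q)$ and $x_j=y_j+\beta_jy_{j+1}/K_j$. With $w_0=0$, consider
$$\begin{aligned}
y_j'&=\alpha_{j-1}w_{j-1}+K_jw_j+g_j^0(y_j)-K_j\sum_{i=0}^{q-1}C_i\varepsilon^iy_j^{i+1},\\
\varepsilon^{q+1}w_j'&=-w_j+\varepsilon w_j^2+x_j.
\end{aligned}$$
In the order $y_1,w_1,\dots,y_n,w_n$, this is a chain of degree $q$.

Change variables by $w_j=\mathcal C(x_j)+\varepsilon^q\omega_j$. Then $w_j=y_j+O(\varepsilon)$ and $K_j\big(\mathcal C(x_j)-\mathcal C(y_j)\big)=\beta_jy_{j+1}+O(\varepsilon)$. The system becomes
$$\begin{aligned}
y_j'&=\alpha_{j-1}y_{j-1}+\beta_jy_{j+1}+g_j(y_j)+\kappa_j\omega_j/C_q+O(\varepsilon),\\
\varepsilon^{q+1}\omega_j'&=-\omega_j+O(\varepsilon).
\end{aligned}$$
The errors are polynomials in $(y,\omega)$ of bounded degree with coefficients $O(\varepsilon)$. In the time $t/\varepsilon^{q+1}$, Lemma 4.1 shows that this chain is good for small $\varepsilon>0$.

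Starting from Proposition 4.4, we reach a good chain of degree $2$. Perturb it so that no quadratic coefficient vanishes, and rescale each $y_j$ to make these coefficients equal to $1$. ∎

### 4.3. Realization by the nonlinear shell model

Since $N(Z^{(n)})=0$, the state $Z^{(n)}$ is steady for a force which in the original variables is
$$f^{(n)}=\frac{i\nu^2U_*}{a}\sum_{j=1}^nk_{18j}^3\,\phi_{18j}.$$
By Lemma 3.1, the laminar state $(\nu A)^{-1}\tau f^{(n)}$ of the force $\tau f^{(n)}$ is linearly stable for $0\le\tau<1$ and loses stability at $\tau=1$.

**Theorem 4.6.** *Under Assumption 2.1, let $X$ be a smooth vector field on a closed manifold $M$, and let $r\ge1$ and $\varepsilon>0$. There is $n$ such that every neighbourhood of $f^{(n)}$ in $H$ contains a finitely supported constant force $f$ with the following property.*

*There are a $C^{r+1}$ embedding $\Phi:M\to H$, a vector field $\tilde X$ with $\|\tilde X-X\|_{C^r}<\varepsilon$, and $\delta>0$, such that $u(t)=\Phi(x(t))$ solves (2.1) whenever $x'=\delta\tilde X(x)$. The manifold $\Phi(M)$ attracts a neighbourhood of itself in $H$ exponentially.*

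*The same property holds for all forces in an $H$-neighbourhood of $f$.*

*Proof.* Let $\mathcal O$ be the $\varepsilon$-ball around $X$. Take a good chain (1.2) from Theorem 4.5, and let $n$ be its length. We may assume that all $\alpha_j\ne0$. The set $\Theta$ of those $\theta$ for which the chain with $\beta_j=\theta_j\alpha_j$ is good is then nonempty and open.

Take $Z,\theta,E,\mu$ from Proposition 3.3, with $Z$ as close to $Z^{(n)}$ as we wish. Translating $y_j$ in (1.2) changes its diagonal linear coefficient by an arbitrary amount and otherwise affects only the constant terms. Hence there is $h\in\mathbb R^n$ such that the vector field
$$Y_j(y)=y_j^2+\mu_jy_j+h_j+\alpha_{j-1}y_{j-1}+\theta_j\alpha_jy_{j+1}$$
is good.

For $|\tilde f|\le1$, use in (2.2) the force
$$f=A(Z+\delta E)-N(Z+\delta E)+\delta^2\sum_jh_jv^j+\delta^3\tilde f.$$
The substitution $z=Z+\delta E+\delta\xi$ gives exactly
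$$\xi'=L(Z)\xi+\delta\Big(N'(E)\xi+N(\xi)+\sum_jh_jv^j+\delta\tilde f\Big).$$
Split $\xi$ along the kernel and the stable subspace of $L(Z)$. This system has the form (4.1), and $G(\cdot,0)=Y$ by (3.6).

Lemma 4.1 applies to every sequence $(\delta_i,\tilde f_i)$ with $\delta_i\to0$ and $|\tilde f_i|\le1$. So the equation realizes $\mathcal O$ for all small $\delta>0$ and all $|\tilde f|\le1$. For $\tilde f=0$ the force is supported in the first $18n+11$ shells. It is as close as we wish to $AZ^{(n)}$, the normalized form of $f^{(n)}$. Letting $\tilde f$ vary gives the last assertion. ∎

**Corollary 4.7.** *Under Assumption 2.1, each of the following occurs in (1.1) for a nonempty open set of constant forces in $H$, which contains finitely supported forces.*

1. *An exponentially attracting invariant manifold whose flow is orbit equivalent to any prescribed $C^1$ structurally stable smooth flow on a closed manifold.*
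2. *A hyperbolic strange attractor of Smale–Williams type.*
3. *An attractor carrying a transitive Anosov flow with any prescribed number $d\ge1$ of unstable directions.*

*Proof.* Apply Theorem 4.6 with $r=1$ and small $\varepsilon$. Part 1 follows from the definition of structural stability. For part 3, take for $X$ the suspension of a hyperbolic toral automorphism with $d$ expanding directions.

For part 2, take $X$ with a suspended solenoid attractor, which persists under $C^1$ perturbations. Since $\Phi(M)$ is exponentially attracting and the semiflow is continuous, a trapping neighbourhood in $\Phi(M)$, slightly thickened in $H$, is trapping for the time-$t$ map with some large $t$. So the solenoid is also an attractor in $H$. ∎
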